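# Near-Optimal Minimax Regret for Set-Size Dependent Combinatorial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a set-size dependent combinatorial bandit (SSD-CMAB), a learner plays at most $L$ of $M$ base arms per round. An arm's mean depends on how many arms are played, but one unknown order of the arms is valid for all sizes. The existing algorithm, SortUCB, must identify the top of this order exactly and has linear worst-case regret. General semi-bandit algorithms guarantee $\tilde O(L\sqrt{MT})$. We show that, for independent arms and all $M,L,T$, the minimax regret is

$$\tilde\Theta\Big(\min\big\{LT,\ L^2+\sqrt{HT}\big\}\Big),\qquad H=ML+\min\{ML^{3/2},L^3\}.$$

Up to logarithms, this improves the leading term by a factor between $L^{1/4}$ and $L^{1/2}$. The rate is attained by a polynomial-time algorithm, RankAudit. The same algorithm satisfies the regret bound of SortUCB on every instance, up to an absolute constant. When the optimal super arm is unique, it also has regret $\tilde O(H/\Delta_S+L^2)$, where $\Delta_S$ is the super arm gap.

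## 1 Introduction

In a combinatorial multi-armed bandit (CMAB) with semi-bandit feedback, the learner chooses a set of base arms, called a super arm. It observes their rewards and collects the sum. The usual model assigns one distribution to each base arm (Kveton et al., 2015; Combes et al., 2015). This ignores crowding: the click rate of an advertisement, for example, depends on how many others share the page.

Anonymous (n.d.) proposed SSD-CMAB to capture this effect. Each base arm has one distribution per set size, and the order of the means is the same at every size. Their algorithm SortUCB sorts the best $L$ arms by playing sets of size $L$, then runs UCB on the $L$ prefixes of the sorted list. Their main theorem bounds its regret by

$$O\left(\left(\frac{M\delta_L}{\Delta_L^2}+\frac{L^2}{\Delta_S}\right)\log T\right).\tag{1}$$

Here $\Delta_L$ is the smallest gap between consecutive top arms at size $L$, and $L\delta_L$ bounds the regret of a round at that size.

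A single near tie makes (1) vacuous, and the algorithm itself can then fail. If the means are all nearly $0$ at size $L$ and nearly $1$ at size $L-1$, SortUCB keeps sorting and suffers regret of order $LT$. One can instead ignore the order and apply a CMAB algorithm to the $ML$ arm–size pairs, which gives $\tilde O(L\sqrt{MT})$. It has been unclear whether one can do better in the worst case, because a gap that is large at one size may be arbitrarily small at all others.

**Contributions.** We give an algorithm that retains (1) and adds two guarantees that do not involve $\Delta_L$ (Theorem 1). We prove a lower bound that matches its worst-case regret up to logarithmic factors (Theorem 2). For $T\ge M+L^{3/2}$, there are three regimes, shown here without logarithms.

| Range | Minimax regret | Gain over $L\sqrt{MT}$ |
|---|---|---|
| $L\le M\le L^{3/2}$ | $L^{3/4}\sqrt{MT}$ | $L^{1/4}$ |
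| $L^{3/2}\le M\le L^2$ | $L^{3/2}\sqrt T$ | $\sqrt{M/L}$ |
| $M\ge L^2$ | $\sqrt{MLT}$ | $L^{1/2}$ |

In the last regime, learning across all $L$ sizes costs essentially no more than learning at one size. Section 3 presents the algorithm and Section 4 the results. Appendix A discusses related work and the techniques we borrow.

## 2 The SSD-CMAB Problem

**Notations.** We write $[n]=\{1,\dots,n\}$. The notation $O(\cdot)$ hides absolute constants, and a tilde also hides powers of $\log(MT)$. Throughout, $M\ge2$, $1\le L\le M$, and the horizon $T\ge2$ is known.

In round $t$ the learner plays a set $S_t\subseteq[M]$ of some size $\ell\in[L]$. For each $i\in S_t$ it observes a fresh reward in $[0,1]$, drawn from a distribution $P_{i(\ell)}$ with mean $\mu_{i(\ell)}$. It receives their sum $R(S_t)$. Given $S_t$, these rewards are independent, as the proof of (1) also requires. Define

$$r(S)=\sum_{i\in S}\mu_{i(|S|)},\qquad V_\ell=\max_{|S|=\ell}r(S),\qquad r^*=\max_\ell V_\ell.$$

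The *loss* of $S$ is $V_{|S|}-r(S)$. The *cost* of a group of rounds is the sum of $r^*-r(S_t)$ over those rounds. The regret $\mathrm{Reg}_T$ is the expected cost of all $T$ rounds.

**Order preservation.** There is a labeling of the arms, unknown to the learner, with $\mu_{1(\ell)}\ge\dots\ge\mu_{M(\ell)}$ for every $\ell$. The analysis uses this labeling. The original definition also requires ties to be common to all sizes. Our upper bounds do not need this, and our lower bound holds on instances without ties.

Let $\Delta_S$ be the smallest positive value of $r^*-r(S)$. The other quantities in (1) are

$$\Delta_L=\min_{i\le\min\{L,M-1\}}\big(\mu_{i(L)}-\mu_{(i+1)(L)}\big),\qquad \delta_L=\frac{r^*}{L}-\mu_{M(L)}.$$

For a sufficiently large absolute constant $C_0$, set

$$\Lambda=\lceil C_0\log(MT)\rceil,\qquad H=ML+\min\{ML^{3/2},L^3\},\qquad G=\min\{\Lambda^9H,\ \Lambda ML^2\}.$$

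Note that $G\ge\Lambda ML$.

## 3 Algorithm: Rank and Audit

Finding a set of loss $\Gamma$ at one nearly optimal size costs about $ML/\Gamma$. Doing so separately at every size costs $ML^2/\Gamma$, which leads to the rate $L\sqrt{MT}$.

RankAudit explores only a random sample of the sizes accurately. The routine **Rank** combines the comparisons found there into a ranking of all arms. This ranking is nearly correct at half of the unresolved sizes, but the learner does not know at which ones. The routine **Audit** therefore checks it at each size, at a cost of about $H/(L\Gamma)$. Sizes that fail the check go through the process again.

Algorithm 1 is the main loop. It also uses an accept–reject routine, **Narrow**, and a **sorter** that looks for the exact order at size $L$, as SortUCB does. The sorter receives a limited budget in each phase, which is enough to retain (1). Appendix B specifies all the routines.

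**Algorithm 1 (RankAudit).** Set $\mathcal L=[L]$ and $\hat r=0$. For $\Gamma=L,L/2,L/4,\dots$, put $B=G/\Gamma$ and run the following phase.

1. **Sorting step.** Resume the sorter for $\lceil B/\Gamma\rceil$ rounds. Pause it earlier if the sum of $\hat r-R(S_t)$ over this step reaches $10B$. If the sorter finishes, run UCB on its $L$ prefixes until the horizon.

2. **Selection step.** Choose a set $S_\ell$ of each size $\ell\in\mathcal L$ by one of two routes.
   - *Direct route*, used if $G=\Lambda ML^2$ or $|\mathcal L|=1$. Set $\eta=\Gamma/20$ and run Narrow with direct estimates at each size. If $|\mathcal L|=1$ and Narrow ends with only one admissible set, play that set until the horizon.
   - *Ranking route*, used otherwise. Set $\eta=\Gamma/\Lambda$. Choose $S_\ell$ arbitrarily if $\min\{\ell,M-\ell\}\le4\eta$, and let $\mathcal U$ contain the other sizes of $\mathcal L$. While $\mathcal U$ is nonempty, compute $\rho=\mathrm{Rank}(\mathcal U)$ and run $\mathrm{Audit}(\ell,\rho)$ for every $\ell\in\mathcal U$. If an audit returns a set, take it as $S_\ell$ and remove $\ell$ from $\mathcal U$.

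3. **Elimination step.** Play each $S_\ell$ for $\lceil\Lambda L/\Gamma^2\rceil$ rounds. Let $\hat r$ be the largest average reward. Remove from $\mathcal L$ the sizes whose average is below $\hat r-2\Gamma$.

4. **Commitment.** If $\Gamma\le\sqrt{G/T}$, play the set attaining $\hat r$ until the horizon.

## 4 Theoretical Analysis

### 4.1 Upper Bounds

**Theorem 1.** *RankAudit runs in time polynomial in $M$ and $T$. On every SSD-CMAB instance, the following bounds hold simultaneously.*

*(a) If $\Delta_L>0$, then*
$$\mathrm{Reg}_T=O\left(\left(\frac{M\delta_L}{\Delta_L^2}+\frac{L^2}{\Delta_S}\right)\log T\right).$$

*(b) If the optimal super arm is unique, then $\mathrm{Reg}_T=O(G/\Delta_S+\Lambda^6L^2)$.*

*(c) In all cases, $\mathrm{Reg}_T=O(\sqrt{GT}+\Lambda^6L^2)$.*

**Remark 1 (Comparison with earlier results).** Part (a) is the guarantee (1) of SortUCB. Parts (b) and (c) remain useful as $\Delta_L\to0$. The leading terms for CombUCB1 on the arm–size pairs are $ML^2\log T/\Delta_S$ and $\sqrt{ML^2T\log T}$ (Kveton et al., 2015). Up to logarithms, we replace $ML^2$ by $H$ in both. The ratio $ML^2/H$ lies between $\sqrt L/2$ and $L$.

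### 4.2 Minimax Lower Bound

**Theorem 2.** *For every $M,L,T$ and every policy, there is an instance with independent Bernoulli rewards, strictly ordered in the same way at all sizes, on which*
$$\mathrm{Reg}_T=\Omega\big(\min\{LT,\ L^2+\sqrt{HT}\}\big).$$

Regret never exceeds $LT$, so Theorems 1(c) and 2 determine the minimax regret up to logarithms.

**Remark 2 (Where the rate comes from).** The term $ML$ in $H$ is the price of learning a good set at one size. The other term is the price of finding the right size. Suppose that the arms are tied at all sizes but one, and that a random set earns the same average reward at every candidate size. The exceptional size can be recognized only by the spread of its means. For $M\ll L^{3/2}$, this spread can be detected before any individual good arm can be identified. In particular, $M\asymp L$ gives the rate $L^{5/4}\sqrt T$.

### 4.3 Sketch of Proof

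Complete proofs are in Appendices C and D. The lemmas below hold on a high-probability event described in Appendix C. They assume the following invariant, which we verify at the start of every phase:

$$\mathcal L\text{ contains an optimal size},\qquad r^*-V_\ell\le8\Gamma\ \ (\ell\in\mathcal L),\qquad |\hat r-r^*|\le4\Gamma.\tag{2}$$

We first define a measure of ranking error. Fix a size $\ell$, write $\mu_i=\mu_{i(\ell)}$, and let $\lambda=\mu_\ell$ be the selection threshold. Put

$$g(x)=\min\big\{\#\{i\le\ell:\mu_i\le\lambda+x\},\ \#\{i>\ell:\mu_i\ge\lambda-x\}\big\},$$

$$\epsilon=\inf\{x>0:xg(x)>4\eta\},\qquad d_\ell(a,b)=\frac{(a-b)^2}{\epsilon+|a-\lambda|+|b-\lambda|}.$$

For $\ell\in\mathcal U$ we have $0<\epsilon\le1$. The denominator discounts errors far from the threshold, where accurate sampling is expensive.

A ranking $\rho$ places arm $i$ in position $\rho(i)$. Its error at arm $i$ and size $\ell$ is $e_{i\ell}=d_\ell(\mu_i,\mu_{\rho(i)})$. Let $Q=[M]$ if $M\le L^{3/2}$, and let $Q=\{i:i\le L\text{ or }\rho(i)\le L\}$ otherwise. We call $\ell$ *well ranked* if

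$$\sum_{i\in Q}e_{i\ell}\le\frac{2|Q|M\eta}{\Lambda H}.\tag{3}$$

**Lemma 1.** *A call to $\mathrm{Rank}(\mathcal U)$ costs $O(\Lambda^7H/\eta)$. At least half of the sizes in $\mathcal U$ are well ranked by its output.*

**Lemma 2.** *An audit costs $O(\Lambda^6H/(L\eta)+\Lambda^5L)$. Any set that it returns has loss at most $\Gamma$. If the size is well ranked, it returns a set.*

**Lemma 3.** *The selection step produces sets of loss at most $\Gamma$. It costs $O(B)$ on the direct route and $O(B+\Lambda^5L^2)$ on the ranking route.*

**Proof sketch (Theorem 1).** The budgets $B$ double from phase to phase, so the last budget determines the regret. Parts (b) and (c) follow by bounding the last value of $\Gamma$. For (a), we show that the sorter finishes before $B$ exceeds a constant multiple of the first term of (1).

**Proof sketch (Theorem 2).** We perturb one rarely played size by independent, mean-zero shifts of order $\varepsilon$. A martingale argument shows that the information in $n$ adaptive plays of this size scales as $n^2\varepsilon^4$ when $n\varepsilon^2$ is small. This gives the second term of $H$.

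## 5 Conclusion

We determined the minimax regret of SSD-CMAB with independent arms up to logarithmic factors, while retaining the instance-dependent bound of SortUCB. We have not optimized the logarithms, so the gain over general CMAB algorithms appears only when $L$ exceeds a power of $\log(MT)$. We make no optimality claim for the coefficient of $\log T$ on a fixed instance. Reducing the logarithms and allowing correlated arms are natural next questions.

## References

Anonymous. Set-size dependent combinatorial bandits. Manuscript under double-blind review, n.d.

J.-Y. Audibert, S. Bubeck, and G. Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 2014.

P. Auer and R. Ortner. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica*, 2010.

S. Bubeck, T. Wang, and N. Viswanathan. Multiple identifications in multi-armed bandits. *ICML*, 2013.

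C. Canonne, A. Jain, G. Kamath, and J. Li. The price of tolerance in distribution testing. *COLT*, 2022.

E. Carlsson, N. Mwai, and F. Johansson. Latent order bandits. arXiv:2605.07304, 2026.

K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.

R. Combes, M. S. Talebi, A. Proutiere, and M. Lelarge. Combinatorial bandits revisited. *NeurIPS*, 2015.

R. Combes, S. Magureanu, and A. Proutiere. Minimal exploration in structured stochastic bandits. *NeurIPS*, 2017.

T. Cuvelier, R. Combes, and E. Gourdin. Asymptotically optimal strategies for combinatorial semi-bandits in polynomial time. arXiv:2102.07254, 2021.

R. Degenne and V. Perchet. Combinatorial semi-bandit with known covariance. *NeurIPS*, 2016.

N. Flammarion, C. Mao, and P. Rigollet. Optimal rates of statistical seriation. *Bernoulli*, 2019.

Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

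L. Kania, T. Manole, L. Wasserman, and S. Balakrishnan. Testing imprecise hypotheses. arXiv:2510.20717, 2025.

B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*, 2015.

T. Lattimore, B. Kveton, S. Li, and C. Szepesvári. TopRank: A practical algorithm for online stochastic ranking. *NeurIPS*, 2018.

E. Pilliat, A. Carpentier, and N. Verzelen. Optimal rates for ranking a permuted isotonic matrix in polynomial time. arXiv:2310.01133, 2023.

E. M. Saad, N. Verzelen, and A. Carpentier. Active ranking of experts based on their performances in many tasks. arXiv:2306.02628, 2023.

J. Zhou, P. Gaillard, T. Rahier, H. Zenati, and J. Arbel. Towards efficient and optimal covariance-adaptive algorithms for combinatorial semi-bandits. *NeurIPS*, 2024.

## A Literature Review

The closest work is Anonymous (n.d.). The model, the idea of sorting at size $L$, and the use of UCB on prefixes are theirs. Applied to the arm–size pairs, the algorithms of Kveton et al. (2015) and Audibert et al. (2014) give regret $\tilde O(L\sqrt{MT})$.

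For independent arms, Combes et al. (2015), Degenne & Perchet (2016), and Zhou et al. (2024) obtain smaller leading terms as $T\to\infty$ with the dimensions fixed. In that limit, the bound of Zhou et al. reads $\sqrt{MLT}$ up to logarithms. The confidence levels of these methods contain terms of the form dimension times $\log\log T$, which the asymptotic statements suppress. Theorem 2 shows that $\tilde O(\sqrt{MLT})$ cannot hold uniformly in $M,L,T$. Work on optimal asymptotic constants (Combes et al., 2017; Cuvelier et al., 2021) likewise concerns a fixed instance.

Order preservation says that the mean matrix has monotone columns after an unknown row permutation. Flammarion et al. (2019) and Pilliat et al. (2023) study estimation in this model, and Saad et al. (2023) study exact active ranking. Our learner must also pay for its samples and need not recover the order. Carlsson et al. (2026) study a different bandit model, in which latent states specify partial orders on the actions.

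Several of our techniques have established origins:

- The phases follow Auer & Ortner (2010), and Narrow adapts successive accepts and rejects (Bubeck et al., 2013).
- Resolving a random sample and then checking the remainder is inspired by Clarkson (1995).
- Second-moment tests and mixture lower bounds are classical (Ingster & Suslina, 2003). For the tolerance of such tests to small errors, see Canonne et al. (2022) and Kania et al. (2025).
- The dyadic trade-off between the number and the size of deviations is used, for example, by Saad et al. (2023).
- The $\sqrt{MLT}$ part of the lower bound is known (see Lattimore et al., 2018). We include a proof covering our full parameter range.

## B Implementation of Algorithm 1

**Sorter and UCB.** Fix a cover of $[M]$ by $\lceil M/L\rceil$ sets of size $L$. The sorter plays them cyclically and records one sample per arm per cycle. After $n$ cycles, it finishes if all consecutive differences among the $\min\{L+1,M\}$ largest empirical means exceed $2\sqrt{\Lambda/n}$.

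UCB then plays each of the $L$ prefixes of the empirical order once. Afterwards it maximizes the average reward plus $\sqrt{\Lambda L/N_S}$, where $N_S$ counts its plays of prefix $S$.

**Narrow.** This routine works at one size $\ell$, with tolerance $\eta$ and a supplied estimation method. It maintains kept arms $K$, active arms $A$, a center $c$, and an interval $I_i$ for each arm. Write $k=\ell-|K|$. A set $S$ of size $\ell$ is *admissible* if $K\subseteq S\subseteq K\cup A$.

Initially $K=\emptyset$, $A=[M]$, $c=1/2$, and $I_i=[0,1]$. For stages $w=1/2,1/4,\dots$:

1. If $\min\{k,|A|-k\}\le2\eta/w$, return any admissible set.
2. Obtain an estimate $y_i$ for each $i\in A$. Let $y_i'$ be its projection onto $I_i$, and replace $I_i$ by $I_i\cap[y_i'-w/2,y_i'+w/2]$.
3. Set $c$ to the $k$-th largest $y_i'$ over $A$. Move the arms with $y_i'>c+2w$ from $A$ to $K$. Drop the arms with $y_i'<c-2w$ from $A$.

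To *sample $A$ directly $m$ times*, cover $A$ by $\lceil|A|/k\rceil$ subsets of size $k$, and play each together with $K$ for $m$ rounds. *Direct estimates* are the resulting empirical means for $m=\lceil\Lambda/w^2\rceil$.

**Rank.** A *survey* of size $\ell$ at resolution $\zeta<1$ runs only the stages $w>\zeta/2$ of Narrow. Its estimates are the empirical means from sampling $A$ directly $\lceil\Lambda/(\zeta w)\rceil$ times. It declares $i\succ j$ whenever both arms are active at a stage and $y_i-y_j>\sqrt{\zeta w}/2$.

Let $\zeta_0=M\eta/(\Lambda^2H)$. For each integer $t\ge0$ with $\zeta_t=2^t\zeta_0<1$, draw $2^t\Lambda$ sizes independently and uniformly from $\mathcal U$. Survey each at resolution $\zeta_t$. Return a ranking with $\rho(i)<\rho(j)$ for every declaration $i\succ j$, or an arbitrary ranking if none exists.

**Audit for $M\le L^{3/2}$.** Run Narrow with the following estimation method. At stage $w$, let $c$ be the center at the start of the stage, and set

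$$\sigma^2=\max\Big\{w^2,\frac{\eta w\sqrt L}{M}\Big\},\qquad \gamma=\frac{\eta w}{M\sigma^2},\qquad m=\Big\lceil\frac{\Lambda}{\sigma^2}\Big\rceil,\qquad b=\Big\lceil\frac{\gamma M}{\Lambda}\Big\rceil.$$

The stage is *coarse* if $\sigma=w$ and *fine* otherwise. Put $n_0=\Lambda^3/\gamma$ at a coarse stage and $n_0=\Lambda^3/\gamma^2$ at a fine stage. Let $N=\lceil n_0/k\rceil$ and $n=Nk$.

A *probe* of an arm takes $m$ rewards, replaces each reward $X$ by an independent Bernoulli$(X)$ bit, and clips the average to $[c-6\sigma,c+6\sigma]$. A *sweep* draws a uniform $k$-subset of $A$ and plays it with $K$ for $2m$ rounds. This gives two independent probes $Z,Z'$ of each drawn arm.

List $A$ in the order $\rho$, and cut it into consecutive blocks of between $b$ and $2b-1$ arms. This is possible because $\gamma M/\Lambda\le\eta/w<|A|$. Perform $N$ sweeps, and give every arm $i$ in a block $D$ the estimate

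$$y_i=c+\frac{|A|}{n|D|}\sum_{\text{drawn arms in }D}(Z-c).$$

Then perform $N$ fresh sweeps to test these estimates. Summing over their $n$ drawn arms, with $i$ denoting the drawn arm, require

$$W=\frac{|A|}{n}\sum(Z-y_i)(Z'-y_i)\le\frac{\eta w}{32}\qquad\text{at a fine stage},$$

$$W=\frac{|A|}{n}\sum\mathbf 1\{|Z-y_i|>w/4\}\le\frac{\eta}{8w}\qquad\text{at a coarse stage}.$$

If the test fails, the audit ends without a set. Otherwise Narrow continues with the estimates $y_i$. If Narrow returns a set, so does the audit.

**Audit for $M>L^{3/2}$.** Let $S=\{i:\rho(i)\le\ell\}$. Play $S$ for $\lceil\Lambda L^2/\eta^2\rceil$ rounds. Fail immediately if, after any number $t$ of these rounds, the average reward is below $\hat r-13\Gamma-\sqrt{\Lambda L/t}$.

Then, for each $s\in\{1,2,4,\dots\}$ with $\eta<s\le\ell$:

1. Let $F_s$ contain the $s$ arms of $S$ with the lowest empirical means from those initial rounds. Let $\hat a_s$ be the largest of these $s$ means. Put $u=\eta/s$ and $\theta=\hat a_s+22u$.
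2. Mark each arm outside $S$ independently with probability $q=\min\{1,\Lambda/s\}$.
3. Go through the levels $v\in\{u,2u,4u,\dots\}\cap(0,1)$ in decreasing order. Sample each marked arm $\lceil\Lambda/v^2\rceil$ times, and unmark it if its average is below $\theta-v$. To take the samples, split the marked arms into groups of $s$, the last possibly smaller. Substitute each group for equally many arms of $F_s$ in $S$.
4. Fail if at least $3qs/4$ arms remain marked.

If no test fails, return $S$.

All routines use only sampling, averaging, sorting, and topological sorting. Since $1/\zeta_0$ is polynomial in $M$ and $T$, so is the running time.

## C Proof of Theorem 1

### C.1 The good event

Costs are nonnegative, so in the analysis we may let the phases continue past the horizon. Every phase has $\Gamma\ge1/(2\sqrt T)$, and every executed stage of Narrow has $w>2\eta/L$. The numbers of phases, stages, and dyadic levels are therefore $O(\log(\Lambda MT))$. For large $C_0$, each is at most $\Lambda/3$.

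We use polynomially many concentration bounds, as a function of $M,T,\Lambda$. Conditional on a history in which the earlier bounds hold, each fails with probability $e^{-\Omega(\Lambda)}$. A union bound over the first failure shows that all hold with probability at least $1-1/(LT)$. We work on this event. Its complement contributes at most $1$ to the regret.

The constants in the lemmas do not depend on $C_0$. We can thus choose $C_0$ so that a term $O(x/\Lambda)$ is below any required fixed multiple of $x$. Similarly, $e^{-\Omega(\Lambda)}$ is below any required fixed inverse power of $\Lambda MT$.

Hoeffding's, Bernstein's, and Chernoff's bounds apply to $N$ sweeps as they do to $n$ independent uniform draws from $A$. Indeed, let $\varphi_i$ be the moment generating function of arm $i$'s contribution. That of a sweep is the average of $\prod_{i\in F}\varphi_i$ over the $k$-subsets $F$ of $A$. By Maclaurin's inequality, it is at most $(|A|^{-1}\sum_{i\in A}\varphi_i)^k$.

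Finally, $d_\ell(a,b)\le|a-b|$, and $d_\ell(a,b)$ does not decrease when the interval between $a$ and $b$ is enlarged. To check this, move one endpoint outwards. The logarithmic derivative is at least $2/|a-b|-1/(\epsilon+|a-\lambda|+|b-\lambda|)$, which is positive.

### C.2 Narrowing with a few wrong estimates

An arm *escapes* at the stage at which its true mean leaves $I_i$. Escaping at stage $w$ requires $|y_i-\mu_i|>w/2$.

**Lemma 4.** *Suppose that at most $\eta/u$ arms escaped at each completed stage $u$. At the start of stage $w$:*

*(i) We have $1\le k\le|A|$, and every active interval lies in $[c-5w,c+5w]$.*

*(ii) Every admissible set has loss at most $10w\min\{k,|A|-k\}+2\Lambda\eta/3$. The second term can be omitted if no arm has escaped.*

*(iii) If no arm has escaped, all arms with $|\mu_i-\lambda|\le2w$ are active, and $\min\{k,|A|-k\}\ge g(2w)$.*

*(iv) If the stopping rule does not apply, then $\eta<kw/2$, $|c-\lambda|\le5w$, and $\epsilon\le10w$.*

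*Proof.* A stage keeps at most $k-1$ arms and drops none of the top $k$, so $1\le k\le|A|$ persists. After stage $u$, the active intervals lie within $5u/2$ of $c$. Taking $u=2w$ proves (i), which also holds initially.

Choose $\tilde\mu_i\in I_i$, with $\tilde\mu_i=\mu_i$ for arms that have not escaped. Let $\tilde\lambda$ be the $\ell$-th largest coordinate of $\tilde\mu$. The intervals are nested, so $|y_i'-\tilde\mu_i|\le u/2$ at every earlier stage $u$ at which $i$ was active.

We claim that all kept arms lie strictly above $\tilde\lambda$ and all dropped arms strictly below it. Suppose this holds before stage $u$. Then $\tilde\lambda$ is the $k$-th largest active coordinate, so the new center is within $u/2$ of $\tilde\lambda$. Each arm decided at this stage is therefore on the correct side of $\tilde\lambda$, at distance more than $u$. This proves the claim. It also shows that, at the start of stage $w$,

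$$|c-\tilde\lambda|\le w,\qquad |\tilde\mu_i-\tilde\lambda|>2w\quad(i\notin A).\tag{4}$$

Without escapes, $\tilde\mu=\mu$ and $k=|A\cap[\ell]|$, so (iii) follows.

An optimal set for $\tilde\mu$ is admissible. Any other admissible set differs from it by at most $\min\{k,|A|-k\}$ swaps, each losing at most $10w$ under $\tilde\mu$. If arm $i$ escaped at stage $u$, both $\mu_i$ and $\tilde\mu_i$ belonged to its preceding interval, whose length was at most $2u$. Each stage thus contributes at most $2\eta$ to $\|\mu-\tilde\mu\|_1$. This proves (ii).

For (iv), we have $\min\{k,|A|-k\}>2\eta/w$, whereas fewer than $\eta/w$ arms have escaped in total. By (i) and (4), an arm with $\mu_i>c+5w$ is kept or has escaped. There are fewer than $\ell-\eta/w$ such arms. Every kept or active arm that has not escaped satisfies $\mu_i\ge c-5w$, and there are more than $\ell+\eta/w$ of these. Hence $|c-\lambda|\le5w$ and $g(10w)>\eta/w$, which gives $\epsilon\le10w$. ∎

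On the ranking route, (2) and Lemma 4 bound the cost of playing an admissible set at an executed stage by

$$8\Gamma+10kw+\Lambda\eta=O(\Lambda kw).\tag{5}$$

### C.3 Proof of Lemma 1

In a survey, all estimates have error at most $\sqrt{\zeta w}/4\le w/2$. Thus no arm escapes, and every declaration is correct. A compatible ranking exists.

We claim that a survey declares $i\succ j$ whenever $i<j$ and $d_\ell(\mu_i,\mu_j)>\zeta$. Put $E=\epsilon+|\mu_i-\lambda|+|\mu_j-\lambda|$. Then $E>\zeta$ and $\mu_i-\mu_j>\sqrt{\zeta E}$. Let $w$ be the largest power of two not exceeding $\min\{E,1/2\}$.

If $w=1/2$, this stage is executed because $\min\{\ell,M-\ell\}>4\eta$, and all arms are active. Otherwise $2w>E$, so $2w>\epsilon$ and $2w>\zeta$. For every stage $u\ge w$, the definition of $\epsilon$ gives $g(2u)>2\eta/u$. By Lemma 4(iii), stage $w$ is executed with both arms active. In either case, $\mu_i-\mu_j>\sqrt{\zeta w}$ implies the declaration.

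Fix $i<j$ and a level $t$. Suppose that $d_\ell(\mu_{i(\ell)},\mu_{j(\ell)})>\zeta_t$ for at least a fraction $2^{-t}$ of $\mathcal U$. One of these sizes is surveyed at level $t$, except with probability $e^{-\Lambda}$. We include this statement for all pairs and levels in the good event.

By order preservation and the monotonicity of $d_\ell$, that survey declares $i'\succ j'$ for all $i'\le i$ and $j'\ge j$. Arm $i$ then precedes all of $j,\dots,M$, so $\rho(i)<j$. Arm $j$ follows all of $1,\dots,i$, so $\rho(j)>i$. In particular, $\rho(i)\ne j$ and $\rho(j)\ne i$.

Consequently, for every arm $i$ and level $t$, less than a fraction $2^{-t}$ of the sizes have $e_{i\ell}>\zeta_t$. Since $e_{i\ell}\le1$,

$$\frac1{|\mathcal U|}\sum_{\ell\in\mathcal U}e_{i\ell}\le\zeta_0+\sum_t2\zeta_t2^{-t}\le\Lambda\zeta_0=\frac{M\eta}{\Lambda H}.$$

The set $Q$ does not depend on $\ell$. Summing over $Q$ and applying Markov's inequality proves (3) for at least half of the sizes.

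A survey stage takes $O(\Lambda M/(k\zeta w))$ rounds, so by (5) it costs $O(\Lambda^2M/\zeta)$. Summing over the stages, the $2^t\Lambda$ surveys at each level, and the levels gives $O(\Lambda^5M/\zeta_0)=O(\Lambda^7H/\eta)$. ∎

### C.4 Proof of Lemma 2 when $M\le L^{3/2}$

We prove by induction that at most $\eta/w$ arms escape at a stage $w$ whose test passes. We may therefore use Lemma 4 at the start of the current stage.

**Probes and block estimates.** Let $f(x)$ be the expected probe of an arm with mean $x$. Because rewards are converted to bits, $f$ is the same for all arms. Coupling the bits monotonically shows that $f$ is nondecreasing and 1-Lipschitz. Its range has length at most $12\sigma$.

Put $\xi=2e^{-2\Lambda}$, and let $\psi$ denote clipping to $[c-7\sigma,c+7\sigma]$. The unclipped average is within $\sigma$ of $x$, except with probability $\xi$. Hence

$$|f(x)-x|\le\xi\ \text{ if }|x-c|\le5\sigma,\qquad |f(x)-f(\psi(x))|\le\xi\ \text{ for all }x\in[0,1].\tag{6}$$

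Write $f_i=f(\mu_i)$, and let $\bar f_i$ be the average of $f_j$ over the block $D$ containing $i$. The quantity $y_i-c$ is an average of $n$ terms with mean $\bar f_i-c$. Since $|A|/|D|\le\Lambda/\gamma$, these terms have magnitude at most $6\sigma\Lambda/\gamma$ and second moment at most $36\sigma^2\Lambda/\gamma$. Also $\gamma\le1$, so $n\ge\Lambda^3/\gamma$. Bernstein's inequality gives

$$(y_i-\bar f_i)^2=O\Big(\frac{\sigma^2\Lambda^2}{\gamma n}\Big)=\begin{cases}O(\eta w/(\Lambda M))&\text{at a fine stage},\\ O(w^2/\Lambda)&\text{at a coarse stage}.\end{cases}\tag{7}$$

In particular, $|y_i-c|\le7\sigma$.

**The test statistics.** Let $\Sigma$ be the expectation of $W$ given the estimates. At a fine stage, independence of the two probes and Hoeffding's inequality give

$$\Sigma=\sum_{i\in A}(f_i-y_i)^2,\qquad |W-\Sigma|=O\big(M\sigma^2\sqrt{\Lambda/n}\big)=O(\eta w/\Lambda).\tag{8}$$

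At a coarse stage, $\Sigma=\sum_{i\in A}\Pr(|Z_i-y_i|>w/4)$, where $Z_i$ is a fresh probe of arm $i$. Here $\Lambda M/n\le\eta/(\Lambda^2w)$, so Chernoff's bounds give

$$\frac\Sigma2-O\Big(\frac{\eta}{\Lambda^2w}\Big)\le W\le2\Sigma+O\Big(\frac{\eta}{\Lambda^2w}\Big).\tag{9}$$

At such a stage, the bounded differences inequality also gives

$$\Pr(|Z_i-f_i|>w/8)\le2e^{-\Lambda/32}.\tag{10}$$

**Passing implies few escapes.** An arm that escapes at this stage has $|\mu_i-c|\le5w$ and $|y_i-\mu_i|>w/2$. By (6), it has $|y_i-f_i|>3w/8$.

If a fine test passes, (8) gives $\Sigma\le\eta w/16$, and each escaping arm contributes more than $w^2/16$. If a coarse test passes, (9) gives $\Sigma\le\eta/(2w)$, and each escaping arm contributes at least $1/2$ by (10). In both cases at most $\eta/w$ arms escape, completing the induction. By Lemma 4(ii), a returned set has loss at most $20\eta+2\Lambda\eta/3\le\Gamma$.

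**A well-ranked size passes.** Put $\tau=M/L^{3/2}\le1$. Since $H\ge ML^{3/2}$, (3) gives $\sum_ie_{i\ell}\le2\tau\eta/\Lambda$. Since $w>2\eta/L$, we also have $\sigma\le w/\sqrt\tau$.

By Lemma 4(iv), $\epsilon\le10\sigma$ and $|\psi(x)-\lambda|\le12\sigma$. If $\psi(x)\ne\psi(x')$, the interval between them is contained in the interval between $x$ and $x'$. Monotonicity of $d_\ell$ therefore yields

$$(\psi(x)-\psi(x'))^2\le34\sigma\,d_\ell(x,x').$$

Let $f_i^\circ=f(\mu_{\rho(i)})$. By (6) and the Lipschitz property,

$$\sum_{i\in A}(f_i-f_i^\circ)^2\le68\sigma\sum_ie_{i\ell}+8M\xi^2=O(\eta w/\Lambda).$$

Along the order $\rho$, the values $f_i^\circ$ are nonincreasing. Their ranges within the blocks thus sum to at most $12\sigma$. Measured from the first value in each block, their total squared deviation is at most $(2b-2)(12\sigma)^2$. This is $O(\eta w/\Lambda)$, because $b-1<\eta w/(\Lambda\sigma^2)$. As the block mean minimizes squared deviation, we obtain

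$$\sum_{i\in A}(f_i-\bar f_i)^2=O(\eta w/\Lambda).\tag{11}$$

At a fine stage, (7), (8), and (11) give $W=O(\eta w/\Lambda)$, so the test passes. At a coarse stage, (7) and (11) show that all but $O(\eta/(\Lambda w))$ active arms have $|f_i-y_i|\le w/8$. Then (9) and (10) give $W=O(\eta/(\Lambda w))$, so this test also passes.

**Cost.** A stage takes $4Nm$ rounds. By (5), it costs $O(\Lambda wm(n_0+L))$.

- At a fine stage, $n_0=\Lambda^3L$ and $wm\le1+\Lambda M/(\eta\sqrt L)$.
- At a coarse stage, $n_0=\Lambda^3Mw/\eta$, $wm\le2\Lambda/w$, and $1/w\le M/(\eta\sqrt L)$.

Either stage costs $O(\Lambda^5M\sqrt L/\eta+\Lambda^4L)$. Summing over the stages and using $M\sqrt L\le H/L$ completes the proof. ∎

### C.5 Proof of Lemma 2 when $M>L^{3/2}$

**A well-ranked prefix has small loss.** Since $|Q|\le2L$ and $H\ge ML$, (3) gives $\sum_{i\in Q}e_{i\ell}\le4\eta/\Lambda$. The loss of $S$ equals $\sum_{i\in S\triangle[\ell]}|\mu_i-\lambda|$.

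For $i\in S\triangle[\ell]$, exactly one of $i$ and $\rho(i)$ is at most $\ell$. Hence $i\in Q$ and $e_{i\ell}=z_i^2/(\epsilon+z_i)$, where $z_i=|\mu_i-\lambda|+|\mu_{\rho(i)}-\lambda|$.

If $z_i>\epsilon/2$, then $z_i\le3e_{i\ell}$. If $z_i\le\epsilon/2$, the indices $i$ and $\rho(i)$ lie one in each of the two sets defining $g(\epsilon/2)$. Since $\rho$ is a bijection, there are at most $2g(\epsilon/2)\le16\eta/\epsilon$ such arms. The loss is therefore at most $8\eta+12\eta/\Lambda\le9\eta$.

**The initial test.** After $t$ rounds, the average reward is within $\sqrt{\Lambda L/t}$ of $r(S)$. A well-ranked size has $r(S)\ge r^*-9\Gamma\ge\hat r-13\Gamma$, so it passes.

For any size, surviving $t$ rounds implies $r^*-r(S)\le17\Gamma+2\sqrt{\Lambda L/t}$. Charging at most $L$ for the last round, these rounds cost $O(\Lambda^2L^2/\eta)$. If the whole test passes, then $r^*-r(S)\le19\Gamma$, and every mean in $S$ is estimated to within $\eta/L$.

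**The remaining tests.** Let $a_j$ be the $j$-th smallest mean in $S$. Let $b_j$ be the $j$-th largest mean outside $S$, or $-\infty$ if there is none. The differences $b_j-a_j$ are nonincreasing, and the loss of $S$ is $\sum_{j\le\ell}(b_j-a_j)_+$.

Fix a tested $s$, and note that $|\hat a_s-a_s|\le u$. At level $v$, the estimates have error at most $v$. A marked arm with mean at least $\theta$ therefore stays marked, and an arm surviving level $v$ has mean at least $\theta-2v$. Every final survivor has mean at least $a_s+19u$.

Suppose the size is well ranked, and take $j=\lceil s/2\rceil$. Then $b_j\le a_j+9\eta/j\le a_s+18u$, so fewer than $s/2$ outside arms can survive. Fewer than $3qs/4$ of them are marked. This is certain if $q=1$, and follows from Chernoff's bound if $qs=\Lambda$. The test therefore passes.

Conversely, if $b_s\ge\theta$, at least $3qs/4$ of the best $s$ outside arms are marked, by the same two cases. The test then fails. Passing thus implies $b_s-a_s\le23\eta/s$. This inequality is trivial for $s\le\eta$. If all tests pass, monotonicity gives $b_j-a_j\le46\eta/j$ for every $j$. The loss is then at most $46\eta(1+\log L)\le\Gamma$.

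**Cost.** For each $s$, the number of marked arms is $n=O(\Lambda M/s)$. The number of rounds is

$$O\Big(\sum_v\Big(\frac ns+1\Big)\frac{\Lambda}{v^2}\Big)=O\Big(\frac{\Lambda^2(M+L^2)}{\eta^2}\Big).$$

Each round costs at most $19\Gamma$ plus the effect of the substitutions. A substitution at level $v$ loses at most $4v$. At the first level this holds because $v\ge1/2$. At later levels, marked arms have means at least $\theta-4v$, while arms in $F_s$ have means at most $\theta$.

The substitutions thus cost $O(\sum_v n\Lambda/v)=O(\Lambda^2M/\eta)$. Summing over $s$ gives a total of $O(\Lambda^4(M+L^2)/\eta)$. In this regime $M+L^2=H/L$, which completes the proof. ∎

### C.6 Proof of Lemma 3

On the direct route, no arm escapes. By Lemma 4, the returned loss is at most $20\eta=\Gamma$, and a round at stage $w$ costs at most $8\Gamma+10kw=O(kw)$. The stage therefore costs $O(\Lambda M/w)$. Since $w>2\eta/L$, one size costs $O(\Lambda ML/\Gamma)$. The total is $O(B)$ under either condition for using this route.

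On the ranking route, the sets chosen arbitrarily have loss at most $4\eta\le\Gamma$. By Lemmas 1 and 2, each iteration at least halves $\mathcal U$, and every accepted set has loss at most $\Gamma$. There are at most $\Lambda$ calls to Rank and $2L$ audits. Their total cost is $O(\Lambda^8H/\eta+\Lambda^5L^2)$. On this route, $\Lambda^8H/\eta=G/\Gamma=B$. ∎

### C.7 Completing the proof

**The invariant.** Condition (2) holds initially. In the elimination step, every average is within $\Gamma/2$ of its mean. By Lemma 3,

$$r^*-3\Gamma/2\le\hat r\le r^*+\Gamma/2.$$

An optimal size has average at least $r^*-3\Gamma/2\ge\hat r-2\Gamma$, so it survives. Every survivor has $V_\ell\ge r^*-4\Gamma$. This proves (2) for the next phase.

The elimination step costs $O(\Lambda L^2/\Gamma+L\Gamma)=O(B+L\Gamma)$. The set attaining $\hat r$ is within $2\Gamma$ of optimal. Commitment occurs only when $\Gamma^2T\le G$, so it costs at most $2\Gamma T\le2B$. If the direct route ends the learning, its set is optimal by (2) and Lemma 4(ii).

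**One sorting step.** Since $B/\Gamma\ge1$, the step lasts $t\le2B/\Gamma$ rounds. By (2) and Hoeffding's inequality, its cost differs from the monitored sum by at most

$$4\Gamma t+\sqrt{\Lambda Lt}\le9B.$$

The monitored sum is at most $10B+L\le11B$. The step therefore costs at most $20B$. If the sum reaches $10B$, the step costs at least $B$.

**The sorter and UCB.** After $n$ cycles, the sorter's estimates have error at most $\sqrt{\Lambda/n}$. If it finishes, its prefixes are $[1],\dots,[L]$, one of which is optimal. It must finish once $4\sqrt{\Lambda/n}<\Delta_L$. When $\Delta_L>0$, it therefore uses at most $t^*=O(\Lambda M/(L\Delta_L^2))$ rounds in total.

UCB plays a prefix with gap $x>0$ at most $1+4\Lambda L/x^2$ times. Its cost is thus

$$O\Big(L^2+\min\big\{\Lambda L^2/\Delta_S,\ L\sqrt{\Lambda T}\big\}\Big).\tag{12}$$

The second bound follows by separating the gaps at $L\sqrt{\Lambda/T}$.

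Let $B_{\rm last}$ be the budget of the last phase started. Since the budgets double, everything except UCB costs

$$O(B_{\rm last}+\Lambda^6L^2).\tag{13}$$

**Part (c).** If $L\le\sqrt{G/T}$, the trivial bound $LT$ suffices. Otherwise every phase has $\Gamma>\frac12\sqrt{G/T}$, so $B_{\rm last}\le2\sqrt{GT}$. Apply (12) and (13), using $\Lambda L^2\le G$.

**Part (b).** Consider a phase with $8\Gamma<\Delta_S$. By uniqueness and (2), $|\mathcal L|=1$. If the sorter does not finish, the direct route is used. When Narrow ends, all admissible sets have loss at most $\Gamma<\Delta_S$, so there is only one. Learning therefore ends in this phase. Hence $B_{\rm last}\le16G/\Delta_S$, and (12) and (13) prove the claim.

**Part (a).** For $L\ge2$, we have $\delta_L\ge(L-1)\Delta_L/2$ and $(L-1)\Delta_L\le1$. For $L=1$, we have $\delta_L\ge\Delta_L$. In both cases, $\delta_L\ge L\Delta_L/4$ and $\Delta_L\le2/L$. Therefore

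$$U:=\frac{\Lambda M\delta_L}{\Delta_L^2}\ge\frac{\Lambda ML}{4\Delta_L}\ge\frac{\Lambda ML^2}{8}.\tag{14}$$

If $T<M$, then $\mathrm{Reg}_T\le LM$, and (14) proves the claim. Assume $T\ge M$, so that $\Lambda=O(\log T)$.

All sorting rounds together cost at most $t^*L\delta_L=O(U)$. Consider a phase whose sorting step does not finish the sorter. If the monitored sum reached $10B$, the step cost at least $B$, so $B=O(U)$. Otherwise the step used at least $G/\Gamma^2$ rounds. By (14),

$$B^2=G\cdot\frac{G}{\Gamma^2}\le\Lambda ML^2t^*=O\Big(\frac{\Lambda^2M^2L}{\Delta_L^2}\Big)=O(U^2).$$

Every phase that reaches its selection step thus has $B=O(U)$, and these budgets sum to $O(U)$.

The terms $L\Gamma$ sum to $O(L^2)=O(U)$. The terms $\Lambda^5L^2$ occur only on the ranking route, which requires $\Lambda^9H<\Lambda ML^2$. Their sum is then at most $\Lambda^6L^2\le\Lambda^9H=O(U)$. Adding (12) proves (a). ∎

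## D Proof of Theorem 2

In each instance below, the means are nonconstant across arms at no more than one size. A common order therefore exists. An arbitrarily small perturbation makes this order strict at all sizes. For fixed $T$, any policy's regret is continuous in the Bernoulli means, so it suffices to use the unperturbed instances.

**Lemma 5.** *If $L\ge72$, the worst-case regret is $\Omega\big(\min\{LT,\sqrt{T\min\{ML^{3/2},L^3\}}\}\big)$.*

*Proof.* Let $\mathcal K$ contain the integers in $(L/8,L/4]$, so $|\mathcal K|\ge L/9\ge8$. In the null instance, all means at a size $\ell\in\mathcal K$ equal $L/(16\ell)$. Means at other sizes are zero.

Let $N_\ell$ count the plays of size $\ell$. Choose $\ell\in\mathcal K$ with $\mathbb E_0N_\ell\le T/|\mathcal K|$, and put $n=\lfloor4T/|\mathcal K|\rfloor$. Then $n\le36T/L\le T/2$, and Markov's inequality gives $\Pr_0(N_\ell\le n)\ge3/4$. Set

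$$\beta=\frac{L}{16\ell}\in\Big[\frac14,\frac12\Big],\quad p=\frac{L}{2M},\quad \kappa=\min\Big\{1,\frac{M}{L^{3/2}}\Big\},\quad \varepsilon=\frac1{40}\min\Big\{1,\sqrt{\frac{\kappa L}{T}}\Big\}.$$

Thus $n\varepsilon^2\le\kappa/40$. In the alternative, draw independent Bernoulli$(p)$ labels $\chi_i$, and change the means at size $\ell$ to $\beta+\varepsilon(\chi_i-p)$. Expectations below refer to this mixture.

Stop the interaction at the horizon, or when the policy requests its $(n+1)$-st play of size $\ell$, before observing that play. Let $S^{(t)}$ be the $t$-th observed set of size $\ell$, or the empty set if there is none. Let $\pi_{i,t}$ be the posterior probability of $\chi_i=1$ after that play, held constant after the last such play. Put $Y_{i,t}=\pi_{i,t}-p$.

The likelihood factorizes over arms, so the labels remain independent under the posterior. Given the past, the rewards in $S^{(t)}$ are therefore independent Bernoulli variables with means $q_i=\beta+\varepsilon Y_{i,t-1}$.

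Each $Y_{i,t}$ is a martingale starting at zero, and it changes only when $i$ is played. By Bayes' rule, the conditional variance of that change is

$$\frac{\varepsilon^2\pi_{i,t-1}^2(1-\pi_{i,t-1})^2}{q_i(1-q_i)}\le20\varepsilon^2\big(p^2+Y_{i,t-1}^2\big).$$

Define $\Phi=\mathbb E\sum_{t\le n}\sum_{i\in S^{(t)}}Y_{i,t-1}^2$. The second moments of a martingale are nondecreasing, so

$$\Phi\le n\sum_i\mathbb EY_{i,n}^2\le20n\varepsilon^2(p^2nL+\Phi).$$

Since $20n\varepsilon^2\le1/2$, this gives $\Phi\le40n^2\varepsilon^2p^2L$.

We have $\mathrm{kl}(q,\beta)\le(q-\beta)^2/(\beta(1-\beta))\le6(q-\beta)^2$. By the chain rule, the divergence of the stopped mixture from the stopped null is at most

$$6\varepsilon^2\Phi\le60(n\varepsilon^2)^2\frac{L^3}{M^2}<\frac18.$$

The stopped history determines whether $N_\ell\le n$. By Pinsker's inequality, this event has probability at least $1/2$ under the mixture.

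Chernoff's bound gives $\Pr(\sum_i\chi_i<L/4)\le e^{-L/16}<1/4$. When $\sum_i\chi_i\ge L/4$, every play of another size costs at least $\ell\varepsilon(1-p)\ge L\varepsilon/16$. Hence, with probability at least $1/4$, at least $T/2$ rounds incur this cost. The average regret is at least $TL\varepsilon/128$, and some realization of the labels attains this value. ∎

**Lemma 6.** *For all $L$, the worst-case regret is $\Omega(\min\{LT,\sqrt{MLT}\})$.*

*Proof.* Take $\ell=\max\{1,\lfloor L/2\rfloor\}$, so $L/3\le\ell\le M/2$. Put $p=\ell/(8M)\le1/16$ and $\varepsilon=\frac18\min\{1,\sqrt{M/(\ell T)}\}$. At size $\ell$, use means $1/2+\varepsilon\chi_i$ with independent Bernoulli$(p)$ labels. All other means are zero.

Let $J=\sum_i\chi_i$. The inequality $(J-\ell)_+\le J(J-1)/(2\ell)$ gives $\mathbb E\min\{J,\ell\}\ge\frac{15}{16}\cdot\frac\ell8$.

Let $N_i$ count the plays of arm $i$ at size $\ell$, and put $n_i=\mathbb E[N_i\mid\chi_i=0]$. Then $\sum_in_i\le\ell T/(1-p)\le\frac{16}{15}\ell T$. Since $\mathrm{kl}(1/2,1/2+\varepsilon)\le4\varepsilon^2$, the chain rule and the inequalities of Pinsker and Jensen yield

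$$\mathbb E[N_i\mid\chi_i=1]\le n_i+T\varepsilon\sqrt{2n_i}.$$

By Cauchy–Schwarz, the average regret is at least

$$\varepsilon\Big(T\,\mathbb E\min\{J,\ell\}-p\sum_i\mathbb E[N_i\mid\chi_i=1]\Big)\ge\frac{\varepsilon\ell T}{8}\Big(\frac{15}{16}-\frac8{15}-\frac32\varepsilon\sqrt{\frac{\ell T}{M}}\Big)\ge\frac{\varepsilon\ell T}{40}.$$

This is the claimed bound. ∎

**Lemma 7.** *If $L\ge4$, the worst-case regret is $\Omega(\min\{LT,L^2\})$.*

*Proof.* Let $t_0=\min\{T,\lfloor L/4\rfloor\}$. On the all-zero instance, some size $\ell>L/2$ is played during the first $t_0$ rounds with probability at most $1/2$. Change all means at that size to $1$. The probability of avoiding it for $t_0$ rounds is unchanged, so the regret is at least $t_0L/4$. ∎

For $L\ge72$, the maximum of the three bounds is $\Omega(\min\{LT,L^2+\sqrt{HT}\})$. For $L<72$, we have $L^2+\sqrt{HT}=O(\sqrt{MLT})$, so Lemma 6 suffices. This proves Theorem 2. ∎
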